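\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{observation}{Observation}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Poi}{\mathrm{Poi}}
\newcommand{\TX}{\mathcal{T}_X}
\newcommand{\dtv}{d_{TV}}
\renewcommand{\Re}{\operatorname{Re}}

\title{On the optimal cost of sampling from data with duplicate records}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A dataset with duplicates is $\eta$-balanced if every entity owns at least an $\eta$ fraction of the records. The task is to turn random records into uniformly random entities. Heidari, Kushagra and Ilyas reach total variation error $\epsilon$ with $\tilde O(\epsilon^{-2}\eta^{-2})$ records, and a coupon-collector argument reaches it with $\eta^{-1}\ln(1/\epsilon)$. We determine the optimum together with its leading constant: as $\eta,\epsilon\to0$, producing one entity takes $(2/\pi^2+o(1))\,\eta^{-1}\ln(1/\epsilon)$ records. The constant comes from an extremal problem for Poisson averages of bounded sequences, whose exponential rate we find. We then remove the error by letting the number of records be random. If there are $k\le 1/(4\eta)$ entities, $t$ independent and exactly uniform entities cost $\Theta(\eta^{-1}(1+\ln t+t/k))$ records in expectation, and $k$ need not be known.
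\end{abstract}

\section{Introduction}

When a table is assembled from several sources, one customer or product may be stored many times. A random row then favours the entities with many copies, and averages computed from random rows inherit this bias. Removing all duplicates cures the problem, but it is wasteful when only a few clean rows are needed. This leads to the following question.
\begin{center}
\textit{How many random records of a dataset $X$ must be read to produce\\ uniform samples from its set $E$ of distinct entities?}
\end{center}

Sample-and-Clean \cite{wang14} corrects the bias using known multiplicities. Heidari, Kushagra and Ilyas \cite{hki} treat unknown multiplicities. Their first main result \cite[Thm.~7]{hki} concerns $\eta$-balanced datasets, in which each of the $k=|E|$ entities has probability at least $\eta$. They estimate all the probabilities from
\begin{equation}\label{eq:hki}
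O\Big(\frac{1}{\epsilon^2\eta^2}\Big(\log k\,\log\frac{\log k}{\epsilon\eta}+\log\frac1\delta\Big)\Big)
\end{equation}
records and then apply rejection sampling. With probability $1-\delta$, the resulting distribution is within $\epsilon$ of uniform.

We know of no later paper on this bound, but two existing techniques improve it, and they are the proper baseline. The first is folklore: choose uniformly among the distinct entities in a sample of $\lceil\eta^{-1}\ln(1/\epsilon)\rceil$ records. The second is due to Har-Peled and Mahabadi \cite{hm} (see also \cite{ahmps}). To sample from a union of sets, they accept an element with probability proportional to a truncated waiting time. In our setting this costs $O(\eta^{-1}\log(1/\epsilon))$ records in expectation. The coupon-collector bound may look final, since an entity that is never seen cannot be output. However, a sampler can compensate by favouring that entity on other runs.

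\begin{observation}[Parity beats coupon collecting]\label{obs}
Let $X$ have two entities, with probabilities $x$ and $1-x$, both at least $\eta$. Read an odd number $m$ of records and output the entity seen an odd number of times. The first entity is output with probability $\frac12(1-(1-2x)^m)$, so the error is at most $\frac12e^{-2\eta m}$.
\end{observation}

Our main result shows that the best exponent is $\pi^2/2\approx4.93$, in place of the $1$ of coupon collecting and the $2$ of parity, and that one sampler achieves it for every number of entities. We study three guarantees and prove matching upper and lower bounds for each. (1) In Section~\ref{sec:clean} we keep the definition of \cite{hki} and show that coupon collecting is optimal for it. (2) In Section~\ref{sec:budget} we find the smallest fixed number of records that yields one nearly uniform entity. (3) In Section~\ref{sec:exact} we find the expected cost of any number of exactly uniform entities. Table~\ref{tab} summarizes the bounds. The proofs are in the appendix.

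\begin{table}[t]
\centering\small
\begin{tabular}{llll}
\toprule
Goal & Number of records & Optimality & Reference\\
\midrule
Distribution within $\epsilon$, w.p.\ $1-\delta$ & Eqn.~\eqref{eq:hki} & & \cite{hki}\\
One entity, error $\epsilon$ & $\lceil\eta^{-1}\ln(1/\epsilon)\rceil$ & & folklore\\
One entity, error $\epsilon$ & $O(\eta^{-1}\log(1/\epsilon))$, expected & & method of \cite{hm}\\
\midrule
Distribution within $\epsilon$, w.p.\ $1-\delta$ & $\lceil\ln(\kappa/\delta)/\ln\frac1{1-\eta}\rceil$ & additive $O(1/\eta)$ & Thm.~\ref{thm:clean}\\
One entity, error $\epsilon$ & $(2/\pi^2+o(1))\,\eta^{-1}\ln(1/\epsilon)$ & factor $1+o(1)$ & Thm.~\ref{thm:main}\\
$t$ entities, no error & $O(\eta^{-1}(1+\ln t+t/k))$, expected & constant factor & Thm.~\ref{thm:exact}\\
\bottomrule
\end{tabular}
\caption{Sampling from $\eta$-balanced data with $k$ entities. Here $\kappa=\min(1/\epsilon,1/\eta)$, and $o(1)$ refers to $\eta,\epsilon\to0$. The upper bound in Thm.~\ref{thm:clean} is folklore.}
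\label{tab}
\end{table}

Several tools come from neighbouring problems. Entities can be approximately \emph{counted} from $o(1/\eta)$ records by linear estimators \cite{vv,wy}, and the optimal cost of testing support size was found recently \cite{wang26}. The coefficients of those estimators are large and of both signs, so they cannot serve as sampling probabilities. The parity rule of Observation~\ref{obs} uses the alternating signs of Good and Toulmin \cite{gt}. We analyse the best bounded coefficients by linear programming duality and a three-lines argument on tangent discs. This strategy comes from population recovery and species estimation \cite{ms,psw,pw}; our contribution is the version that gives the sharp exponent. Our exact sampler uses Bernoulli factories \cite{np,huber}, which Eden, Narayanan and T\v{e}tek \cite{ent} used in a similar way to make edge sampling exact. Sampling correctors \cite{cgr} work on a known domain. Duvignau \cite{duv} studies exact simulation from draws that are already uniform on an unknown set.

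\section{Preliminaries and solution overview}

For $v\in E$, let $p(v)$ be the fraction of the records of $X$ that belong to $v$. The dataset is \emph{$\eta$-balanced} if $p(v)\ge\eta$ for all $v\in E$. Thus $k\le1/\eta$, and deleting an entity preserves balance. We write $\TX$ for the uniform distribution on $E$ and $\dtv$ for total variation distance.

A \emph{draw} returns the entity of an independent uniformly random record. An algorithm sees $X$ only through draws. It has private randomness and knows $\eta$, but it knows neither $k$ nor $|X|$, and it must be correct on $\eta$-balanced datasets of every size. Our algorithms only test drawn entities for equality.

\paragraph{Case 1: Learning a clean distribution.} This is the guarantee defined in \cite{hki}.
\begin{definition}[Cleaning complexity]
$m_{\rm cl}(\eta,\epsilon,\delta)$ is the least $m$ such that some algorithm, given $m$ draws, outputs a distribution $\mathcal P$ that satisfies $\dtv(\mathcal P,\TX)\le\epsilon$ with probability at least $1-\delta$.
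\end{definition}

\paragraph{Case 2: Sampling on a fixed budget.} Producing a sample does not require describing a distribution.
\begin{definition}[Sampling complexity]
$m_{\rm s}(\eta,\epsilon)$ is the least $m$ such that some algorithm makes at most $m$ draws and outputs one entity whose law is within total variation distance $\epsilon$ of $\TX$. The law is taken over both the draws and the private randomness.
\end{definition}

\paragraph{Case 3: Exact sampling.} The rejection stage of \cite{hki} makes a random number of further draws. If that is allowed, the error can be zero, and the quantity to minimize is the total number of draws.
\begin{definition}[Exact sampler]
An exact $t$-sampler halts almost surely and outputs $t$ independent entities, each with law $\TX$.
\end{definition}

\section{Learning a clean distribution}\label{sec:clean}

We begin with the baseline, which outputs the uniform distribution on the entities seen. The next theorem replaces Eqn.~\eqref{eq:hki} by a bound that is tight up to an additive $O(1/\eta)$.

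\begin{theorem}\label{thm:clean}
Let $0<\eta,\epsilon\le1/8$, $0<\delta\le1/2$ and $\kappa=\min(1/\epsilon,1/\eta)$. Then
\[
\frac{\ln(\kappa/\delta)-\ln16}{-\ln(1-\eta)}\ \le\ m_{\rm cl}(\eta,\epsilon,\delta)\ \le\ \Big\lceil\frac{\ln(\kappa/\delta)}{-\ln(1-\eta)}\Big\rceil .
\]
\end{theorem}

The lower bound concerns distributions that are determined by the $m$ draws and the private randomness. Procedures that keep reading the data are the subject of Section~\ref{sec:exact}.

\section{Sampling on a fixed budget}\label{sec:budget}

The following is our main theorem.

\begin{theorem}\label{thm:main}
Let $0<\eta\le1/4$, and let $\ell=\ln(1/\epsilon)$ exceed a sufficiently large absolute constant. Then
\[
m_{\rm s}(\eta,\epsilon)=\Big(\frac{2}{\pi^2}+O\Big(\sqrt\eta+\Big(\frac{\ln\ell}{\ell}\Big)^{2/3}\Big)\Big)\frac{\ln(1/\epsilon)}{\eta},
\]
with an absolute implied constant. The upper bound is attained by Alg.~\ref{alg:budget}.
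\end{theorem}

No relation between $\eta$ and $\epsilon$ is assumed. When $\eta\le\epsilon\to0$ and $\delta$ is fixed, Thms.~\ref{thm:clean} and~\ref{thm:main} show that sampling one entity is cheaper than learning the distribution by a factor tending to $\pi^2/2$. The lower bound is not confined to datasets with very few entities. The constant $2/\pi^2$ remains optimal under the promise $|E|\in\{k-1,k\}$, whenever $2\le k\le1/(2\eta)$ and $\ln k=o(\ell)$.

\subsection{A bounded estimator of absence}

For a bounded real sequence $g=(g_j)_{j\ge0}$, write
\[
\hat g(\lambda)=e^{-\lambda}\sum_{j\ge0}g_j\frac{\lambda^j}{j!}
\]
for the mean of $g_N$ when $N\sim\Poi(\lambda)$. Think of $N$ as the count of one entity. We want $g_N$ to equal $1$ when the entity is absent from $X$, and to have mean almost $0$ when it is present. The best bias achievable with values in $[-1,1]$ is
\[
b(L)=\min\Big\{\sup_{\lambda\ge L}|\hat g(\lambda)|\ :\ g_0=1,\ |g_j|\le1\text{ for all }j\Big\}.
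\]
The minimum is attained, because the constraint set is compact in the product topology and each $\hat g(\lambda)$ is continuous on it. Coupon collecting corresponds to $g=(1,0,0,\dots)$ and has bias $e^{-L}$. Parity corresponds to $g_j=(-1)^j$ and has bias $e^{-2L}$.

\begin{theorem}\label{thm:extremal}
As $L\to\infty$, $\ \ln(1/b(L))=\frac{\pi^2}{2}L+O(L^{1/3}\ln^{2/3}L)$.
\end{theorem}

\subsection{From estimates to sampling probabilities}

Suppose that each entity $v$ has an independent score $z_v\in[-1,1]$ with mean near $0$. Choosing $v$ with probability proportional to $1-z_v$ would introduce a new bias through the random denominator. We use instead the multilinear weights
\begin{equation}\label{eq:phi}
\Phi_v=(1-z_v)\int_0^1\prod_{v'\ne v}(1-s+sz_{v'})\,ds .
\end{equation}
This is Owen's formula \cite{owen} for the Shapley value of the game $S\mapsto1-\prod_{v\in S}z_v$. An unseen entity has score $1$, so it gets weight $0$ and drops out of the product. Hence the weights can be computed without knowing $E$. By independence, $\Ex\Phi_v$ is close to $\int_0^1(1-s)^{k-1}ds=1/k$. Finally, the weights are nonnegative even though the integrand can change sign (Lemma~\ref{lem:phi}).

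To set the parameters, put $\xi=\epsilon/9$ and $\ell'=\ln(1/\xi)$. By Thm.~\ref{thm:extremal}, choose $L=\frac2{\pi^2}\ell+O(\ell^{1/3}\ln^{2/3}\ell)$ with $b(L)\le\xi$. Let
\begin{equation}\label{eq:param}
\nu=L/\eta+\ell',\qquad \rho=1-\ell'/\nu,\qquad m=\lceil\nu+\sqrt{2\nu\ell'}+\ell'\rceil .
\end{equation}

\begin{algorithm}[h]
\small
\caption{Sampling one entity on a fixed budget}\label{alg:budget}
\KwIn{Draws from an $\eta$-balanced dataset; the parameters of Eqn.~\eqref{eq:param}}
\KwOut{One entity}
Find a table $h$ with $h_0=1$, $|h_j|\le\rho^j$, $h_j=0$ for $j>m$, and $|\hat h|\le\epsilon/3$ on $[\eta\nu,\nu]$.\\
Generate $N\sim\Poi(\nu)$. If $N=0$ or $N>m$, make one draw and \textbf{return} it.\\
Make $N$ draws. For each entity $v$ seen, let $N_v$ be its count and set $z_v=h_{N_v}$.\\
\textbf{return} a seen entity $v$ with probability proportional to $\Phi_v$.
\end{algorithm}

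The table does not depend on the data. It is found once, by a linear program with $m$ variables and $O(m/\epsilon)$ constraints. If $r$ entities are seen, the weights take $O(r^2)$ arithmetic operations: expand the product over all of them, then divide out each factor in turn and integrate.

\section{Exact sampling}\label{sec:exact}

Rejection sampling does not need an estimate of $p(v)$. It only needs a coin whose bias is proportional to $1/p(v)$. A Bernoulli factory provides such a coin for $O(1/p(v))$ expected draws (Lemma~\ref{lem:coin}). This gives one exact sample for $O(1/\eta)$ draws, with no preprocessing. To avoid paying that price $t$ times, Alg.~\ref{alg:exact} first collects a set $S$ of entities, and afterwards runs the factory only for entities outside $S$.

\begin{algorithm}[h]
\small
\caption{Exact uniform sampling}\label{alg:exact}
\KwIn{Draws from an $\eta$-balanced dataset; the number $t$ of outputs}
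\KwOut{$t$ entities}
Let $\theta=\eta/3$, and let $S$ be the set of entities seen in $\lceil\eta^{-1}\ln t\rceil$ draws.\\
\While{fewer than $t$ entities have been output}{
Toss a fair coin.\\
On heads, with probability $\theta|S|$ output a uniform element of $S$.\\
On tails, draw $v$. If $v\notin S$, output $v$ with probability $\theta/p(v)$, using Lemma~\ref{lem:coin}.
}
\end{algorithm}

\begin{theorem}\label{thm:exact}
Alg.~\ref{alg:exact} is an exact $t$-sampler. On an $\eta$-balanced dataset with $k$ entities, its expected number of draws is at most
\[
\frac1\eta\Big(\ln t+\frac{3t}{k}+229\Big).
\]
Conversely, there is an absolute constant $c>0$ with the following property. For all $t\ge1$ and $1\le k\le1/(4\eta)$, every exact $t$-sampler makes at least $c\,\eta^{-1}(1+\ln t+t/k)$ expected draws on some $\eta$-balanced dataset with $k$ entities.
\end{theorem}

One might hope to deduce Thm.~\ref{thm:main} by cutting off an exact sampler and bounding the probability that it has not finished. The next result shows that this probability cannot decay at a better exponential rate than the coupon-collector error.

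\begin{proposition}\label{prop:tail}
Let $x\in[\eta,1/2)$ be rational. Let $N$ be the number of draws made by an exact $1$-sampler on a dataset with two entities of probabilities $x$ and $1-x$. Then $\limsup_{m\to\infty}\Pr[N>m]^{1/m}\ge1-x$.
\end{proposition}

\section{Conclusion and open problems}

For balanced data, we have found the cost of learning a clean distribution up to an additive term, the cost of one nearly uniform entity up to a factor $1+o(1)$, and the cost of exact samples up to a constant factor. Three questions remain. What is the sharp exponent in Thm.~\ref{thm:main} when $\eta$ is fixed? What replaces $2/\pi^2$ when several entities must come from one fixed budget? What are the best constants in Thm.~\ref{thm:exact}? We have not considered the hashing and Gaussian models of \cite{hki}, and our results assume that two records can be tested for equality without error.

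\appendix
\section*{Appendix}

\section{Learning a clean distribution}

\begin{proof}[Proof of Thm.~\ref{thm:clean}]
Let $Z$ be the number of entities missed by $m$ draws, so $\Ex Z\le k(1-\eta)^m$. The uniform distribution on the entities seen is at distance $Z/k$ from $\TX$. Since $Z$ is an integer, Markov's inequality gives
\[
\Pr[Z>\epsilon k]\le\frac{k(1-\eta)^m}{\max(\epsilon k,1)}\le\kappa(1-\eta)^m .
\]
This proves the upper bound.

For the lower bound, let $r=\lfloor\kappa/4\rfloor\ge\kappa/8$ and take a rational $x\in[\eta,2\eta]$. Let $X$ have entities $1,\dots,r$ of probability $x$ each, and one more entity of probability $1-rx\ge1/2$. Let $X_i$ be $X$ with entity $i$ deleted. The distributions $\TX,\mathcal T_{X_1},\dots,\mathcal T_{X_r}$ are at pairwise distance at least $1/(r+1)>2\epsilon$. So the events $\{\dtv(\mathcal P,\mathcal T_{X_i})\le\epsilon\}$ are disjoint, and each is a failure on $X$. Conditioned on missing $i$, the draws from $X$ are draws from $X_i$. Each event therefore has probability at least $(1-x)^m(1-\delta)$ on $X$. Summing and letting $x\downarrow\eta$ gives $\delta\ge\frac\kappa{16}(1-\eta)^m$.
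\end{proof}

\section{Sampling on a fixed budget}

\subsection{The extremal problem}

Both directions of Thm.~\ref{thm:extremal} use one inequality on the region $\Omega=\{w:|w|\ge1,\ \Re w\le1\}$, which lies between the unit circle and its tangent at $1$. Throughout this subsection,
\[
\sigma=x+iy=\frac1{1-w},\qquad R(\sigma)=\Re\cot(\pi\sigma)=\frac{\sin2\pi x}{\cosh2\pi y-\cos2\pi x}.
\]
The line $\Re w=1$ corresponds to $x=0$ and the unit circle to $x=1/2$. The interior of $\Omega$ corresponds to $0<x<1/2$, and the open unit disc to $x>1/2$.

\begin{lemma}\label{lem:lines}
Let $F$ be holomorphic near $\Omega$, and suppose that $|F(w)|e^{-\alpha(1-\Re w)}$ is bounded on $\Omega$ for some $\alpha\in\mathbb R$. Suppose $|F|\le K_0$ on $\Re w=1$ and $|F|\le K_1$ on $|w|=1$, where $K_0,K_1>0$. Then for $0<x<1/2$,
\[
\ln|F(w)|\le(1-2x)\ln K_0+2x\ln K_1+\pi\alpha R(\sigma).
\]
\end{lemma}
\begin{proof}
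The left side minus the right side is subharmonic in $\sigma$ on the strip. It is bounded above, because $1-\Re w=\Re(1/\sigma)$ and $\pi\cot(\pi\sigma)-1/\sigma$ is bounded on the strip. The function $R$ vanishes on both edges except at $\sigma=0$. So the difference has upper limit at most $0$ at every boundary point other than $0$ and $\infty$. The extended maximum principle (Appendix~\ref{app:classical}) completes the proof.
\end{proof}

We first show that no bounded sequence does better than claimed.

\begin{lemma}\label{lem:lower}
Let $L,B\ge1$, $\beta>0$ and $0<\gamma\le1/4$. If $g_0=1$, $|g_j|\le B$ for all $j$, and $|\hat g|\le\beta$ on $[L,\infty)$, then
\[
\ln\frac1\beta\le\frac{\pi\tan\pi\gamma}{2\gamma}(L+1)+\frac{\ln(9BL)}{2\gamma}+\ln(4L).
\]
\end{lemma}
\begin{proof}
Let $r=1+1/L\le2$ and define
\[
\phi(w)=\sum_{j\ge0}g_j(rw)^{-j-1},\qquad T(w)=\int_0^L\hat g(\lambda)e^{(1-rw)\lambda}d\lambda,\qquad F=\phi-T.
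\]
The function $T$ is entire, $\phi$ is holomorphic for $|w|>1/r$, and $|\phi|\le BL$ for $|w|\ge1$. Since $|\hat g|\le B$, we have $|F(w)|\le2BLe^{(L+1)(1-\Re w)}$ on $\Omega$. When $\Re w=1$, termwise integration gives $\phi(w)=\int_0^\infty\hat g(\lambda)e^{(1-rw)\lambda}d\lambda$. Hence on that line
\[
|F(w)|\le\beta\int_L^\infty e^{-\lambda/L}d\lambda\le\beta L .
\]

Let $\Gamma$ be the circle in the $w$-plane corresponding to $x=1/2-\gamma$. It has radius $1/(1-2\gamma)\le2$, surrounds the open unit disc, and is tangent to the unit circle at $1$. Put $K=\max_\Gamma|F|$. Since $\frac1{2\pi i}\oint_\Gamma F\,dw=g_0/r\ge1/2$, we have $K\ge1/4$. On the unit circle, the maximum principle for $T$ gives
\[
|F|\le BL+\max_\Gamma|T|\le2BL+K\le9BLK .
\]
On the line $x=1/2-\gamma$ we have $R\le\cot\pi x=\tan\pi\gamma$. Lemma~\ref{lem:lines} with $\alpha=L+1$, together with continuity at $w=1$, now gives
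\[
\ln K\le2\gamma\ln(\beta L)+(1-2\gamma)\ln(9BLK)+\pi(L+1)\tan\pi\gamma .
\]
Thus $2\gamma\ln\frac{K}{\beta L}\le\ln(9BL)+\pi(L+1)\tan\pi\gamma$. Substituting $K\ge1/4$ proves the lemma.
\end{proof}

For the other direction we apply Lemma~\ref{lem:lines} to the dual problem, with $\alpha$ of the opposite sign.

\begin{lemma}\label{lem:upper}
There is an absolute constant $C$ such that, for all $L\ge1$ and $0<\gamma\le1/10$,
\[
\ln\frac1{b(L)}\ge A_0:=\frac{\pi^2}2(1-C\gamma^2)L-\frac3{2\gamma}\ln\frac1\gamma .
\]
\end{lemma}
\begin{proof}
By compactness it suffices, for each finite $\Lambda\subset[L,\infty)$, to find an admissible $g$ with $|\hat g|\le e^{-A_0}$ on $\Lambda$. For real weights $(\mu_\lambda)_{\lambda\in\Lambda}$ with $\sum|\mu_\lambda|\le1$, write
\[
M(w)=\sum_{\lambda\in\Lambda}\mu_\lambda e^{\lambda(w-1)}=\sum_{j\ge0}a_jw^j .
\]
Then $\sum_\lambda\mu_\lambda\hat g(\lambda)=\sum_ja_jg_j$. The vectors $(\hat g(\lambda))_{\lambda\in\Lambda}$ form a compact convex set, so the finite-dimensional minimax theorem gives
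\[
\min_g\max_{\lambda\in\Lambda}|\hat g(\lambda)|=\max_\mu\Big(a_0-\sum_{j\ge1}|a_j|\Big).
\]
It is therefore enough to assume $a_0>\sum_{j\ge1}|a_j|$, write $2a_0=e^{-A}$, and prove $A\ge A_0$.

The assumption gives
\begin{equation}\label{eq:disc}
a_0(1-|w|)\le|M(w)|\le2a_0\qquad(|w|\le1).
\end{equation}
Let $U(\sigma)=\ln|M(1-1/\sigma)|+A$, which is subharmonic for $x>0$. By Eqn.~\eqref{eq:disc}, $U\le0$ for $x\ge1/2$. At $\sigma_0=1/2+\gamma$ we have $1-|w|=4\gamma/(1+2\gamma)\ge2\gamma$, so $U(\sigma_0)\ge\ln\gamma$.

For $\Re w\le1$ we have $|M(w)|\le e^{-L(1-\Re w)}$. Apply Lemma~\ref{lem:lines} with $\alpha=-L$, $K_0=1$ and $K_1=e^{-A}$. For $d=1/2-x\in(0,1/2)$ it gives
\[
U(\sigma)\le2Ad-\pi L\,\frac{\sin2\pi d}{\cosh2\pi y+\cos2\pi d}.
\]
The closed disc $|\sigma-\sigma_0|\le4\gamma$ lies in $x>0$. At its points with $d>0$ we have $d\le3\gamma$ and $|y|\le4\gamma$. There the fraction is at least $\pi d(1-C\gamma^2)$ for an absolute constant $C$, by Taylor expansion. At these points
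\[
U\le-d\Delta,\qquad\text{where }\Delta=\pi^2(1-C\gamma^2)L-2A .
\]
If $\Delta\le0$, then $A\ge A_0$. Otherwise $U\le0$ on the whole circle $|\sigma-\sigma_0|=4\gamma$, and $U\le-\gamma\Delta$ on the third of that circle where $d\ge\gamma$. The sub-mean-value inequality gives $\ln\gamma\le U(\sigma_0)\le-\gamma\Delta/3$. Hence $\Delta\le\frac3\gamma\ln\frac1\gamma$, which is $A\ge A_0$.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:extremal}]
We have $\frac{\pi\tan\pi\gamma}{2\gamma}=\frac{\pi^2}2+O(\gamma^2)$. Take $\gamma=(\ln L/L)^{1/3}$ in Lemma~\ref{lem:lower} (with $B=1$) and in Lemma~\ref{lem:upper}.
\end{proof}

\subsection{The weights}

\begin{lemma}\label{lem:phi}
Let $z\in[-1,1]^E$ and $k=|E|$. The weights in Eqn.~\eqref{eq:phi} satisfy $\Phi_v\ge0$ and $\sum_v\Phi_v=1-\prod_vz_v$. If the $z_v$ are independent and $|\Ex z_v|\le\beta<1$ for all $v$, then
\[
\Big|\Ex\Phi_v-\frac1k\Big|\le\frac{2\beta}{(1-\beta)k}.
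\]
\end{lemma}
\begin{proof}
For $0\le s\le1/2$ and a number $z\in[-1,1]$, compare $1-s+sz$ with $s+(1-s)z$. Their sum is $1+z\ge0$ and their difference is $(1-2s)(1-z)\ge0$. So $|s+(1-s)z|\le1-s+sz$. The integrand in Eqn.~\eqref{eq:phi} at $s$ therefore dominates the absolute value of the integrand at $1-s$. This proves $\Phi_v\ge0$. Next,
\[
\sum_v\Phi_v=-\int_0^1\frac{d}{ds}\prod_v(1-s+sz_v)\,ds=1-\prod_vz_v .
\]
Finally, $\Phi_v$ is multilinear, so $\Ex\Phi_v$ is its value at the vector of means. Its constant term is $1/k$. Bounding every other monomial in absolute value gives
\[
\Big|\Ex\Phi_v-\frac1k\Big|\le(1+\beta)\int_0^1(1-s+s\beta)^{k-1}ds-\frac1k\le\frac{1+\beta}{(1-\beta)k}-\frac1k .\qedhere
\]
\end{proof}

\subsection{Putting it all together}

\begin{proof}[Proof of Thm.~\ref{thm:main}, upper bound]
Alg.~\ref{alg:budget} makes at most $m=L/\eta+O(\ell/\sqrt\eta)$ draws, which is the claimed number. By the Poisson tail bound in Appendix~\ref{app:classical}, $\Pr[N>m]\le\xi$.

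We first construct the table. Let $g$ attain $b(L)$. Put $h_j=\rho^jg_j$ for $j\le m$ and $h_j=0$ otherwise. For $\lambda\in[\eta\nu,\nu]$ we have $\rho\lambda\ge\rho\eta\nu=L$, and so
\[
|\hat h(\lambda)|\le e^{-(1-\rho)\lambda}|\hat g(\rho\lambda)|+\Pr[\Poi(\lambda)>m]\le2\xi .
\]
Take a grid of $O(m/\epsilon)$ points in $[\eta\nu,\nu]$ that comes within $\xi/2$ of every point of the interval. We have just shown that the linear constraints $|h_j|\le\rho^j$ for $1\le j\le m$ and $|\hat h|\le2\xi$ on the grid are feasible. Any solution has $|\hat h'|\le2$, since $\hat h'$ is the Poisson average of $h_{j+1}-h_j$. It therefore satisfies $|\hat h|\le3\xi=\epsilon/3$ on the whole interval.

Now fix any table as in line~1. For the analysis, define $N_v$, $z_v$ and $\Phi_v$ for all $v\in E$ from $N$ draws, even when $N=0$ or $N>m$. The counts $N_v$ are independent Poisson variables with means $\nu p(v)\in[\eta\nu,\nu]$. Lemma~\ref{lem:phi} with $\beta=\epsilon/3$ gives $\|\Ex\Phi-\TX\|_1\le\epsilon$. It also gives $|1-\sum_v\Phi_v|\le\rho^N$. In particular the weights have positive sum when $N\ge1$, so line~4 is well defined.

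Let $Q$ be the conditional law of the output given the counts. If $1\le N\le m$, then $Q$ is $\Phi$ normalized, and $\|Q-\Phi\|_1\le\rho^N$. If $N=0$, then $\Phi=0$ and the same bound holds. If $N>m$, then $\|Q-\Phi\|_1\le2+\rho^N$. Since $\Ex\rho^N=e^{-(1-\rho)\nu}=\xi$, we conclude that
\[
\dtv(\Ex Q,\TX)\le\tfrac12(\epsilon+3\xi)<\epsilon .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:main}, lower bound]
Consider a sampler with error $\epsilon$. We may assume that it makes exactly $m\ge1$ draws. Fix $2\le k\le1/(2\eta)$. Give one entity $\star$ probability $x$, and let $k-1$ other entities share $1-x$ equally. This describes an $\eta$-balanced dataset when $x=0$ and when $x\in[\eta,1/2]$ is rational. The probability $f(x)$ of outputting $\star$ is a polynomial in $x$. Hence $f(0)\le\epsilon$, and by continuity $|f(x)-1/k|\le\epsilon$ on all of $[\eta,1/2]$.

Throw $j$ balls independently and uniformly into $m$ boxes. Run the sampler on the sequence whose $i$th term is $\star$ if box $i$ holds an odd number of balls, and is otherwise an independent uniform choice among the other entities. Let $f_j$ be the probability that it outputs $\star$, so that $f_0=f(0)$. If the number of balls is $\Poi(\lambda)$, the boxes are independent, and each is odd with probability $x(\lambda)=\frac12(1-e^{-2\lambda/m})$. The Poisson average of $(f_j)$ is therefore $f(x(\lambda))$. Moreover, $x(\lambda)\in[\eta,1/2]$ for all
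\[
\lambda\ge L_m:=\frac m2\ln\frac1{1-2\eta}=(1+O(\eta))\,\eta m .
\]
Set $g_0=1$ and $g_j=1-kf_j$ for $j\ge1$. Then $|g_j|\le k-1$, and for $\lambda\ge L_m$,
\[
|\hat g(\lambda)|=|1-kf(x(\lambda))+kf_0e^{-\lambda}|\le2k\epsilon .
\]
Taking $k=2$ gives $b(L_m)\le4\epsilon$. Since $b$ is nonincreasing, Thm.~\ref{thm:extremal} yields $L_m\ge\frac2{\pi^2}\ell-O(\ell^{1/3}\ln^{2/3}\ell)$. This proves the theorem.

The argument only used datasets with $k-1$ or $k$ entities. For general $k$ with $\ln k=o(\ell)$, apply Lemma~\ref{lem:lower} with $B=k$, $\beta=2k\epsilon$ and $L=\max(L_m,1)$. Letting first $\ell\to\infty$ and then $\gamma\to0$ gives $L_m\ge(\frac2{\pi^2}-o(1))\ell$. This is the claim made after the theorem.
\end{proof}

\section{Exact sampling}

\subsection{The upper bound}

The next lemma combines standard Bernoulli factory constructions.

\begin{lemma}\label{lem:coin}
Let $\theta=\eta/3$. Given an entity $v$ with $p(v)\ge\eta$, one can generate a bit of mean $\theta/p(v)$ using at most $76/p(v)$ draws in expectation.
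\end{lemma}
\begin{proof}
Repeat the following step until it returns. With probability $\theta/(1+\theta)$ return $1$; otherwise make a draw, and return $0$ if it equals $v$. This takes at most $1/p(v)$ expected draws and gives a bit of mean $q=\theta/(\theta+p(v))\le1/4$. Huber's factory (Thm.~\ref{thm:huber} with $C=2$ and $\tau=1/2$) turns at most $38$ such bits, in expectation, into a bit of mean $2q$. Choose $J\ge1$ with $\Pr[J=j]=2^{-j}$, and output the product of $J$ independent bits of mean $2q$. The result has mean $\sum_{j\ge1}q^j=\theta/p(v)$. By Wald's identity the expected cost is at most $2\cdot38/p(v)$.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:exact}, upper bound]
Condition on $S$, and note that $\theta|S|\le1/3$. The rounds of the loop are independent and identically distributed. Each outputs any given $v\in E$ with probability exactly $\theta/2$, whether or not $v\in S$. So the outputs are independent and uniform, and the expected number of rounds is $2t/(k\theta)$. By Lemma~\ref{lem:coin}, a round makes at most $\frac12(1+76|E\setminus S|)$ expected draws. Apply Wald's identity and then average over $S$, using $\Ex|E\setminus S|\le k/t$. The expected total is at most
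\[
\Big\lceil\frac{\ln t}\eta\Big\rceil+\frac{3t}{k\eta}\Big(1+\frac{76k}t\Big)\le\frac1\eta\Big(\ln t+\frac{3t}k+229\Big).\qedhere
\]
\end{proof}

\subsection{The lower bounds}

\begin{proof}[Proof of Thm.~\ref{thm:exact}, lower bound]
Fix an exact $t$-sampler and let $N$ be its number of draws. Let $\bar m$ be the supremum of $\Ex N$ over $\eta$-balanced datasets with $k$ entities. We may assume $\bar m<\infty$.

\emph{Step 1: $\eta\bar m\ge t/(4k)$.} Let $p$ be uniform on $k$ entities. Obtain $p'$ by scaling $p$ by $1-x$ and adding a new entity $\star$ of rational probability $x\in[\eta,2\eta]$. Both distributions are balanced. A run under $p$ never outputs $\star$, and the same run has $(1-x)^N$ times its probability under $p'$. By exactness under $p'$ and Jensen's inequality,
\[
(1+1/k)^{-t}\ge\Ex_p(1-x)^N\ge(1-x)^{\bar m}.
\]
Let $x\downarrow\eta$, and use $\ln(1+1/k)\ge1/(2k)$ and $-\ln(1-\eta)\le2\eta$.

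Step 1 proves the theorem for $k<10$. Assume from now on that $k\ge10$, and put $L=20\eta\bar m>0$. Since $\ln t\le\ln\min(t,k)+t/k$, it remains to show that $1+\ln\min(t,k)=O(L)$.

\emph{Step 2: a random instance.} We use two facts about the sampler. First, it only outputs entities that it has drawn. Otherwise it would output some $v$ with positive probability on a balanced dataset from which $v$ has been deleted. Second, exactness and the bound $\Ex N\le\bar m$ extend to real probability vectors on $k$ entities with all entries above $\eta$. Indeed, $\Ex\min(N,m)$ and the probability of stopping within $m$ draws with a given output are polynomials in $p$. At rational $p$, the former is at most $\bar m$ and the latter is within $\bar m/m$ of $k^{-t}$. Use continuity and let $m\to\infty$.

Let $u_1,\dots,u_{k-1}$ be independent and uniform on $[1,2]$. Given $u$, let the entities arrive as independent Poisson processes, with rate $Lu_v$ for $1\le v<k$ and rate $L/(2\eta)$ for entity $0$. Feed the arrivals to the sampler in order. The total rate lies in $[L/(2\eta),L/\eta)$. So, given $u$, the labels are independent draws from a distribution with all entries above $\eta$, and they are independent of the arrival times. The expected time at which the sampler stops is at most $2\eta\bar m/L=1/10$. The event $\mathcal A$ that it stops by time $1$ therefore has probability at least $9/10$. By exactness, its outputs $Y_1,\dots,Y_t$ are independent, uniform, and independent of $u$.

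Define a measure on $[1,2]$ by
\[
\mu(I)=\frac1t\sum_{i=1}^t\Pr[\mathcal A,\ Y_i\ne0,\ u_{Y_i}\in I].
\]
By the independence just noted, $\mu$ is at most Lebesgue measure. Its total mass $\bar W$ satisfies $1\ge\bar W\ge9/10-1/k\ge4/5$.

\emph{Step 3: the density of $\mu$ is analytic and vanishes at $0$.} Condition on the private randomness and on the arrivals up to time $1$. These determine $\mathcal A$ and, on $\mathcal A$, the outputs. If entity $v\ge1$ has arrived $j$ times, the conditional density of $u_v$ is proportional to $u^je^{-Lu}$. Every output has $j\ge1$. Hence $\mu$ has a density
\[
W(u)=e^{-Lu}\sum_{j\ge1}c_ju^j,\qquad c_j\ge0 .
\]
Since $W\le1$ almost everywhere on $[1,2]$, monotone convergence gives $\sum_jc_j2^j\le e^{2L}$. Thus $W$ is holomorphic for $|z|<2$ and continuous for $|z|\le2$, with
\begin{equation}\label{eq:W}
|W(z)|\le\frac{|z|}2\,e^{L(2-\Re z)} .
\end{equation}
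Integrating over $[1,2]$ gives $\frac45\le\frac34e^L$, so $L\ge\ln\frac{16}{15}$.

\emph{Step 4: the density is nearly constant on $[1,2]$.} Let $D=W-\bar W$, and let $\|D\|$ be its norm in $L^2[1,2]$. Put $Z_0=0$ and $Z_v=D(u_v)$ for $v\ge1$. These variables are independent, centred, and independent of the outputs. Hence
\[
\Ex\Big(\frac1t\sum_iZ_{Y_i}\Big)^2\le\frac{\|D\|^2}{t^2}\sum_{i,i'}\Pr[Y_i=Y_{i'}]\le\Big(\frac1t+\frac1k\Big)\|D\|^2 .
\]
On the other hand, $\|D\|^2=\int D\,d\mu=\Ex[\mathbf 1_{\mathcal A}\,t^{-1}\sum_iZ_{Y_i}]$. The Cauchy--Schwarz inequality now gives $\|D\|^2\le2/\min(t,k)$.

\emph{Step 5: conclusion.} By Eqn.~\eqref{eq:W}, $|D|\le2e^{4L}$ for $|z|\le2$. Cauchy's estimate gives $|D'|\le4e^{4L}$ on $[1,3/2]$. Let $\zeta\le1$ be the maximum of $|D|$ on $[1,3/2]$. Then $|D|\ge\zeta/2$ on a subinterval of length $\zeta e^{-4L}/8$, and so
\[
\zeta^3\le32e^{4L}\|D\|^2\le\frac{64e^{4L}}{\min(t,k)}.
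\]
Let $\omega\in(0,1)$ be the harmonic measure of the slit at the point $0$ in the domain $\{|z|<2\}\setminus[1,3/2]$. It is an absolute constant. The two-constants theorem gives
\[
\tfrac45\le\bar W=|D(0)|\le\zeta^\omega(2e^{4L})^{1-\omega}.
\]
The last two displays imply $\ln\min(t,k)=O(1+L)$. Since $L\ge\ln\frac{16}{15}$, the proof is complete.
\end{proof}

\begin{proof}[Proof of Prop.~\ref{prop:tail}]
We use the link between fast simulation and analyticity found by Nacu and Peres \cite{np}. Suppose the claim fails. Then $\Ex r^N<\infty$ for some $r>1/(1-x)$. Let $f_m(z)$ be the probability of stopping after exactly $m$ draws and outputting the first entity, when that entity has probability $z$. It is a nonnegative combination of the polynomials $z^j(1-z)^{m-j}$. Hence $|f_m(z)|\le r^mf_m(x)\le r^m\Pr[N=m]$ on the set
\[
\{z\in\mathbb C:\ |z|<rx,\ |1-z|<r(1-x)\}.
\]
This set is open and convex and contains $0$ and $x$, and $f=\sum_mf_m$ is holomorphic on it. By exactness, $f=1/2$ at all rationals slightly larger than $x$. So $f(0)=1/2$. But exactness on the dataset that contains only the second entity requires $f(0)=0$.
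\end{proof}

\section{Classical theorems and results}\label{app:classical}

\begin{theorem}[Huber \cite{huber}]\label{thm:huber}
Let $C>1$ and $0<\tau<1$. There is an algorithm that, given independent bits of unknown mean $q\le(1-\tau)/C$, outputs a bit of mean exactly $Cq$ and reads at most $9.5\,C/\tau$ bits in expectation.
\end{theorem}

\begin{theorem}[Extended maximum principle; see \cite{ransford}]
Let $U$ be subharmonic and bounded above on a strip. If $\limsup U\le0$ at all but finitely many boundary points on the Riemann sphere, then $U\le0$.
\end{theorem}

\begin{theorem}[Two-constants theorem; see \cite{ransford}]
Let $D$ be holomorphic on a bounded domain and continuous on its closure. Suppose $|D|\le K$ everywhere, and $|D|\le\zeta\le K$ on a closed part of the boundary whose harmonic measure at $z$ is $\omega$. Then $|D(z)|\le\zeta^\omega K^{1-\omega}$.
\end{theorem}

\begin{theorem}[Poisson tail bound; see \cite{blm}]
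If $N\sim\Poi(\nu)$ and $a>0$, then $\Pr[N>\nu+\sqrt{2\nu a}+a/3]\le e^{-a}$.
\end{theorem}

\end{document}
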